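# Differentially Private Non-convex ERM Remains Hard without Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth non-convex losses on $\mathbb R^d$, Wang, Chen and Xu (2019) obtain excess empirical risk $\tilde O(d/(n\epsilon))$ under differential privacy. Their sample size scales as $\sqrt d$ instead of $d$ for certain models whose gradient controls the excess risk, and for finding approximate local minima. We show that the absence of spurious local minima does not by itself allow this saving for the excess risk. We construct two losses with $\ell_2$ regularization, minimizers in the unit ball, and dimension-free bounds on their first three derivatives.

For the first loss, the risk of every dataset has exactly one critical point and is gradient dominated on the unit ball with constant $O(\mu)$, for any chosen $1\le\mu\lesssim\sqrt{d/\log d}$. Every $(\epsilon,\delta)$-private algorithm with $\epsilon\le1$ and $\delta\le\epsilon\mu/\sqrt d$ has worst-case excess risk $\tilde\Omega(\min\{1,\mu\sqrt d/(n\epsilon)\})$.

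For the second loss, every second-order stationary point is a global minimum, again for every dataset. For $\epsilon\le1$ and $\delta\le\epsilon/108$, the worst-case excess empirical and population risks are $\Omega(\min\{1,d/(n\epsilon)\})$ and $\Omega(\min\{1,\sqrt{d/n}+d/(n\epsilon)\})$. Up to logarithms, these are the optimal rates for arbitrary non-convex Lipschitz losses.

## 1. Introduction

Under $(\epsilon,\delta)$-differential privacy (DP), empirical risk minimization (ERM) of a convex Lipschitz loss on the unit ball has excess risk $\tilde O(\sqrt d/(n\epsilon))$ (Bassily et al., 2014). Without convexity, Wang, Chen and Xu (2019, Theorem 4) obtain $\tilde O(d/(n\epsilon))$ from the exponential mechanism. This is optimal for general Lipschitz losses (Ganesh et al., 2022; 2023). However, the known hard instances encode a selection problem among exponentially many separate wells.

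Many non-convex problems have no such wells, and Wang et al. pursue two ways to benefit from this. The first applies to generalized linear models and robust regression. They bound the excess risk by a constant $\mu$ times a first-order quantity, and make that quantity small with a private Frank–Wolfe method. For constant $\mu$, the sample size scales as $\sqrt d$. A landscape of this kind has no bad critical point however large $\mu$ is. One might therefore expect $\mu$ to affect only the running time of local methods.

**Does a unique critical point make private minimization cheaper, if computation is free?**

Their second approach is to look for second-order stationary points. For strict saddle functions these are close to local minima, and in many models all local minima are global.

**Can a private algorithm match the value of some local minimum with far fewer than $d$ samples?**

In the worst case, the answer to both questions is no.

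- We give a loss for which every empirical or population risk has a single critical point and is gradient dominated with constant $O(\mu)$. Its private excess risk is $\tilde\Omega(\min\{1,\mu\sqrt d/(n\epsilon)\})$, for $1\le\mu\lesssim\sqrt{d/\log d}$, $\epsilon\le1$ and $\delta\le\epsilon\mu/\sqrt d$ (Theorem 1). At the largest $\mu$, this matches the exponential mechanism up to logarithms.

- If strict saddles are allowed, the logarithmic loss in the lower bound disappears. We give a loss whose second-order stationary points are all global minima, with a polynomial modulus. For $\epsilon\le1$ and $\delta\le\epsilon/108$, it needs $n=\Omega(d/(\gamma\epsilon))$ samples for small excess risk $\gamma$ (Theorem 2).

Both lower bounds hold for all private algorithms and all sample sizes, and both extend to the population risk. The losses do not depend on $n$ or $\epsilon$. The landscape properties hold for every dataset, so no promise on the input is involved. Complete proofs are in the Supplementary Material.

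## 2. Related Work

The closest lower bounds are those of Ganesh et al. (2022) for the empirical risk and Ganesh et al. (2023) for the population risk. The latter paper shows that $\tilde\Theta(\sqrt{d/n}+d/(n\epsilon))$ is the rate for non-convex Lipschitz losses. Both use reductions from selection. Lowy et al. (2024) note that the hard instance is not smooth and expect that it can be smoothed. Theorem 2 gives these rates with constant smoothness and no spurious local minima.

Wang et al. (2017) and Menart et al. (2024) give private algorithms under the Polyak–Łojasiewicz and Kurdyka–Łojasiewicz conditions. The lower bound of Menart et al. derives from the convex instances of Asi et al. (2021). A convex Lipschitz instance on the unit ball is never harder than $\tilde O(\sqrt d/(n\epsilon))$, so it cannot give the extra factor $\mu$ proved here. To our knowledge, no published lower bound exceeds the convex rate for landscapes on the unit ball without spurious local minima. Work on private stationary points (Arora et al., 2023; Liu & Talwar, 2024) measures gradient and curvature rather than excess risk.

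Our proofs use several known tools:

- Fourier features of the Gaussian kernel (Rahimi & Recht, 2007);
- random projections of manifolds (Baraniuk & Wakin, 2009) and tubular neighborhoods (Federer, 1959);
- fingerprinting (Dwork et al., 2015; Bun et al., 2017).

Carving a groove into a simple function is a classical device in query lower bounds (Vavasis, 1993). Fatkhullin et al. (2023) study algorithms for problems that are convex after reparametrization. The new step is to fold a large high-dimensional problem into the unit ball, with bounded derivatives and little extra dimension, without creating local minima anywhere in the ambient space.

## 3. Preliminaries

Norms are Euclidean norms or the corresponding operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 1** (Differential privacy (Dwork et al., 2006))**.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for every event $E$ and all datasets $D,D'$ of size $n$ that differ in one record.

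**Problem Setting.** For a distribution $P$ on records, let
$$F_P(w)=\mathbb E_{z\sim P}\,\ell(w,z)+\tfrac12\|w\|^2,\qquad F_P^*=\min_{w\in\mathbb R^d}F_P(w).$$
A dataset is identified with its empirical distribution. The excess empirical and population risks are
$$\mathrm{Err}_D(\mathcal A)=\mathbb E F_D(\mathcal A(D))-F_D^*,\qquad \mathrm{Err}_P(\mathcal A)=\mathbb E_{D\sim P^n}F_P(\mathcal A(D))-F_P^*.$$
The algorithm knows $\ell$, has unlimited computation, and may output any point of $\mathbb R^d$.

**Definition 2.** A point $w$ is *$t$-stationary* for $F$ if $\|\nabla F(w)\|\le t$ and $\nabla^2F(w)\succeq-tI$. For $t=0$, it is a *second-order stationary point* (SOSP).

**Assumption 1.** For every $z$, the function $\ell(\cdot,z)$ is three times continuously differentiable and vanishes when $\|w\|\ge1/2$. Its value and first three derivatives are bounded by an absolute constant.

This implies Assumption 1 of Wang et al. (2019), with absolute constants. It also covers constrained minimization over the unit ball, by absorbing the regularizer into the loss.

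**Lemma 1** (Matrix deviation (Liaw et al., 2017) and Dudley's inequality; see Vershynin (2018))**.** Let $T$ be a bounded subset of a Euclidean space, containing $0$, with covering numbers $\mathcal N(T,\eta)$. If $G$ has $m$ rows and independent $N(0,1/m)$ entries, then
$$\mathbb E\sup_{v\in T}\big|\|Gv\|-\|v\|\big|\le\frac C{\sqrt m}\int_0^\infty\sqrt{\log\mathcal N(T,\eta)}\,d\eta.$$

## 4. Excess Risk of DP-ERM with a Single Critical Point

A convex problem on a product of $\mu^2$ unit balls can be $\mu$ times harder than one on a single ball. We fold this product into the unit ball and dig a trench along its image. On the floor of the trench, the risk is the convex objective.

The main danger is the rim, where the slope of the trench could cancel that of the regularizer. To prevent this, we make the fold a spiral, whose distance from the origin increases along every ray of the original domain. The regularizer then has a component along the rim that the trench cannot cancel.

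**Theorem 1.** Let $\mu\ge1$ satisfy $\mu^2\log(2\mu)\le cd$. There is a loss satisfying Assumption 1, depending only on $d$ and $\mu$, with the following properties.

1. For every $P$, the function $F_P$ has exactly one critical point in $\mathbb R^d$. It is the global minimizer, and the Hessian there is positive definite. For all $\|w\|\le1$,
$$F_P(w)-F_P^*\le C\mu\|\nabla F_P(w)\|\le2C\mu\max_{\|v\|\le1}\langle\nabla F_P(w),w-v\rangle.\tag{1}$$

2. Let $n\ge1$, $0<\epsilon\le1$ and $\delta\le\epsilon\mu/\sqrt d$. Every $(\epsilon,\delta)$-DP algorithm satisfies
$$\sup_D\mathrm{Err}_D\ge c\min\Big\{1,\frac{\mu\sqrt d}{n\epsilon\sqrt{\log(2\mu)}}\Big\},\qquad
\sup_P\mathrm{Err}_P\ge c\min\Big\{1,\frac\mu{\sqrt n}+\frac{\mu\sqrt d}{n\epsilon\sqrt{\log(2\mu)}}\Big\}.$$
The population bound $c\min\{1,\mu/\sqrt n\}$ also holds without privacy.

**Remark 1.** For $\mu$ of order $\sqrt{d/\log d}$, the empirical bound is $c\min\{1,d/(n\epsilon\log d)\}$. Thus Theorem 4 of Wang et al. (2019) is optimal up to logarithms even under approximate DP, and even when every empirical risk has one critical point. By (1), non-private gradient descent minimizes these empirical risks with polynomially many gradient evaluations.

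**Remark 2.** The last expression in (1) is the Frank–Wolfe gap. Any guarantee based only on domination by this gap must therefore grow nearly linearly in $\mu$, or faster, over the stated range. The theorem has two limitations.

- It does not cover the stronger inequality with $v$ fixed at the minimizer, or the particular regression models of Wang et al.
- For intermediate $\mu$, we do not prove a matching upper bound over all losses satisfying (1).

## 5. Excess Risk When Every Saddle Point Can Be Escaped

The logarithm in Theorem 1 comes from the metric entropy of a solid convex body. If saddles are permitted, it is enough to fold a neighborhood of the low-dimensional faces of a cube. That set has entropy linear in its dimension.

**Theorem 2.** For every $d\ge C$, there is a loss satisfying Assumption 1, depending only on $d$, with the following properties.

1. For every $P$ and $t\in[0,1]$, every $t$-stationary point $w$ of $F_P$ satisfies
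$$F_P(w)-F_P^*\le Cd^2t^{2/3}.\tag{2}$$
In particular, every critical point is a global minimum or has a direction of strictly negative curvature.

2. Let $n\ge1$, $0<\epsilon\le1$ and $\delta\le\epsilon/108$. Every $(\epsilon,\delta)$-DP algorithm satisfies
$$\sup_D\mathrm{Err}_D\ge c\min\Big\{1,\frac d{n\epsilon}\Big\},\qquad
\sup_P\mathrm{Err}_P\ge c\min\Big\{1,\sqrt{\frac dn}+\frac d{n\epsilon}\Big\}.$$
The population bound $c\min\{1,\sqrt{d/n}\}$ also holds without privacy.

**Remark 3.** Suppose the benchmark is relaxed from the global minimum to the *largest* value at an exact SOSP. For the loss of Theorem 2 the two benchmarks coincide. So the relaxation does not improve the minimax empirical or population rate, up to logarithms.

In contrast, Theorem 7 of Wang et al. (2019) produces a list containing an $\alpha$-approximate SOSP from $\tilde O(\sqrt d/(\epsilon\alpha^2))$ samples. With $o(d/\epsilon)$ samples, no private algorithm can guarantee an output whose value is within a small constant of an actual local minimum.

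**Remark 4.** By (2), non-private perturbed gradient descent (Jin et al., 2017) minimizes these empirical risks with polynomially many gradient evaluations. The modulus in (2) depends on $d$. We make no hardness claim for strict saddle functions whose parameters are all dimension-free.

## References

Arora, R., Bassily, R., González, T., Guzmán, C., Menart, M., and Ullah, E. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

Asi, H., Levy, D., and Duchi, J. Adapting to function difficulty and growth conditions in private optimization. *NeurIPS*, 2021.

Baraniuk, R. and Wakin, M. Random projections of smooth manifolds. *Foundations of Computational Mathematics*, 2009.

Bassily, R., Smith, A., and Thakurta, A. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

Bun, M., Steinke, T., and Ullman, J. Make up your mind: The price of online queries in differential privacy. *SODA*, 2017.

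Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. Robust traceability from trace amounts. *FOCS*, 2015.

Fatkhullin, I., He, N., and Hu, Y. Stochastic optimization under hidden convexity. Preprint, 2023.

Federer, H. Curvature measures. *Transactions of the AMS*, 1959.

Ganesh, A., Thakurta, A., and Upadhyay, J. Langevin diffusion: An almost universal algorithm for private Euclidean (convex) optimization. arXiv:2204.01585, 2022.

Ganesh, A., Liu, D., Oh, S., and Thakurta, A. Private (stochastic) non-convex optimization revisited: Second-order stationary points and excess risks. arXiv:2302.09699, 2023.

Jin, C., Ge, R., Netrapalli, P., Kakade, S., and Jordan, M. How to escape saddle points efficiently. *ICML*, 2017.

Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.

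Liu, D. and Talwar, K. Adaptive batch size for privately finding second-order stationary points. arXiv:2410.07502, 2024.

Lowy, A., Ullman, J., and Wright, S. How to make the gradients small privately. arXiv:2402.11173, 2024.

Menart, M., Ullah, E., Arora, R., Bassily, R., and Guzmán, C. Differentially private non-convex optimization under the KL condition with optimal rates. *ALT*, 2024.

Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *NeurIPS*, 2007.

Vavasis, S. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wang, D., Ye, M., and Xu, J. Differentially private empirical risk minimization revisited: Faster and more general. *NeurIPS*, 2017.

Wang, D., Chen, C., and Xu, J. Differentially private empirical risk minimization with non-convex loss functions. *ICML*, 2019.

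---

# Supplementary Material

## A. Folding a Set into the Unit Ball

**Lemma 2.** There is an absolute constant $K\ge1$ with the following property. Let $Y\subset\mathbb R^q$ be open, contained in the ball of radius $R\ge1$ about the origin, and covered by $N$ unit balls. For every $d\ge C(q+\log N)$, there is a smooth $\Theta:Y\to\mathbb R^d$ such that

- (a) the derivatives of $\Theta$ of orders $1$ to $4$ are bounded by $K$;
- (b) $\|\Theta(y)-\Theta(y')\|\ge K^{-1}\min\{\|y-y'\|,1\}$;
- (c) $\|\Theta(y)\|=\frac18\Big(\frac{\|y\|}{\sqrt{1+\|y\|^2}}+\frac{\|y\|}R\Big)\le\frac14$.

*Proof.* **Step 1: a map into the sphere.** Let $\phi(y)\in L^2(N(0,I_q);\mathbb R^2)$ be the function $g\mapsto(\cos\langle g,y\rangle,\sin\langle g,y\rangle)$. Gaussian moments bound the derivatives of $\phi$ up to order $5$ by an absolute constant. Also
$$\|\phi(y)\|=1,\qquad\|\phi'(y)v\|=\|v\|,\qquad\|\phi(y)-\phi(y')\|^2=2-2e^{-\|y-y'\|^2/2}.$$

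Let $Y^+$ be the set of points at distance at most $1$ from $Y$. Let $T$ consist of all differences $\phi(y)-\phi(y')$ and all vectors $\phi^{(j)}(y)[v_1,\dots,v_j]$, where $y,y'\in Y^+$, $0\le j\le4$ and $\|v_i\|\le1$. This set is compact and has radius at most $C$. For $\eta\le1$,
$$\log\mathcal N(T,\eta)\le2\log N+Cq\log(C/\eta).$$

Fix $\eta\le1/2$. By compactness, some finite-rank orthogonal projection moves each point of $T$ by at most $\eta/2$. Applying Lemma 1 after this projection gives a linear map $G$ into $\mathbb R^m$, with $m\le C\eta^{-2}(q+\log N)$, such that $\big|\|Gv\|-\|v\|\big|\le\eta$ on $T$.

On $Y^+$, the derivatives of $G\phi$ up to order $4$ are bounded independently of $\eta$. Moreover $\|G\phi\|\le3/2$ and $\|G\phi'(y)v\|\ge\|v\|/2$. Taylor's theorem gives an absolute $r_0\le1$ such that
$$\|G\phi(y)-G\phi(y')\|\ge\|y-y'\|/4\qquad\text{for }y,y'\in Y,\ \|y-y'\|\le r_0.$$
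For more distant pairs, the left side is at least $r_0/2-\eta$. Take $\eta=r_0/4$. Then
$$\Phi=\tfrac12\Big(G\phi,\sqrt{4-\|G\phi\|^2}\Big)$$
has unit norm and satisfies (a) and (b) with an absolute constant.

**Step 2: the spiral.** Put
$$u=\frac y{1+\|y\|^2},\qquad t=\frac{\|y\|^2}{1+\|y\|^2},\qquad\beta=1+\frac{\sqrt{1+\|y\|^2}}R,\qquad\Theta=\frac\beta8\,(u,\,t\Phi),$$
and pad with zeros to dimension $d$. The functions $u,t,\beta$ and their derivatives up to order $4$ have absolute bounds on $Y$, which gives (a). Since $\|(u,t\Phi)\|^2=t$, we have (c).

For (b), let primes denote values at $y'$, and set $\Delta=8\|\Theta(y)-\Theta(y')\|$. By (c),
$$|\beta-\beta'|\le\big|\|y\|-\|y'\|\big|/R\le\Delta.$$
As $\beta\ge1$ and $\|(u',t'\Phi')\|\le1$, each of $\|u-u'\|$, $\|t\Phi-t'\Phi'\|$ and $|t-t'|$ is at most $2\Delta$. If $t,t'\le1/2$, the identity $y=u/(1-t)$ gives $\|y-y'\|\le8\Delta$. Otherwise $\|\Phi-\Phi'\|\le8\Delta$, and Step 1 applies. ∎

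From now on, $\mathbb X$ is either $\mathbb R^p$ or the flat torus $(\mathbb R/2\pi\mathbb Z)^p$.

**Lemma 3.** Let $X\subset\mathbb X$ be compact, and let $U$ be its open unit neighborhood. Suppose $\Theta:U\to\mathbb R^d$ is smooth and satisfies (a) and (b). There is $r\in(0,1/8)$, depending only on $K$, such that the following holds on $\Omega=\{w:\mathrm{dist}(w,\Theta(X))<r\}$.

The function $\|w-\Theta(\cdot)\|$ has a unique minimizer $x(w)\in U$. The first three derivatives of $x(\cdot)$ are bounded in terms of $K$. Write $\nu=w-\Theta(x(w))$, $J=\Theta'(x(w))$ and $Q=x'(w)$. Then
$$J^\top\nu=0,\qquad Q\nu=0,\qquad\nabla\|\nu\|^2=2\nu,\qquad\|QJ-I\|\le\tfrac14.\tag{3}$$

*Proof.* By (b), $\|\Theta'v\|\ge\|v\|/K$. Take $2Kr<1$, and pick $x_0\in X$ with $\|w-\Theta(x_0)\|<r$. By (b), every $x$ with $\|w-\Theta(x)\|\le r$ is at distance less than $2Kr$ from $x_0$.

On that ball, $\|w-\Theta\|\le(1+2K^2)r$. For small $r$, the Hessian of $\frac12\|w-\Theta(\cdot)\|^2$ therefore satisfies
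$$M=\Theta'^\top\Theta'-\langle w-\Theta,\Theta''\rangle\succeq I/(2K^2).$$
Hence the minimizer exists, is unique, and satisfies $J^\top\nu=0$.

The implicit function theorem gives $Q=M^{-1}J^\top$. Two further differentiations involve only $M^{-1}$, $\nu$ and derivatives of $\Theta$ up to order $4$, which gives the derivative bounds. The identities $Q\nu=0$ and $\nabla\|\nu\|^2=2\nu$ follow from $J^\top\nu=0$. Finally, $QJ-I=M^{-1}\langle\nu,\Theta''\rangle$ has norm at most $2K^3r$. ∎

## B. The Loss

Both theorems use the same construction. It has three inputs.

- A $C^3$ *wall* $W:\mathbb X\to[0,\infty)$, with $W(0)=0$ and $X=\{W\le1\}$ compact.
- A smooth *latent loss* $h(x,z)$. On $X$, we require $|h|\le B$ for an absolute constant $B$, and absolute bounds on the first three derivatives of $h$ and $W$.
- A map $\Theta$ as in Lemma 3, with absolute $K$, $\Theta(0)=0$ and $\|\Theta\|\le1/4$.

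Set $\tau=r^2/12$ and define
$$V(w)=\frac{\|\nu\|^2+W(x(w))}\tau\quad\text{on }\Omega,\qquad V=\infty\quad\text{off }\Omega.$$
If $V(w)\le6$, then $x(w)\in X$ and $\|\nu\|\le r/\sqrt2$. So $\{V\le6\}$ is a compact subset of $\Omega$, contained in $\{\|w\|<1/2\}$. On it, the first three derivatives of $V$ have absolute bounds, and
$$\nabla V=\tau^{-1}(2\nu+Q^\top\nabla W).\tag{4}$$
Since $V(0)=0$, there is an absolute $c_0>0$ such that
$$V(w)\ge1\ \Longrightarrow\ \|w\|\ge c_0.\tag{5}$$

Fix a smooth nonincreasing $\chi$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define $\psi$ by
$$\psi(6)=0,\qquad\psi'(v)=\chi(v-3)+(1-\chi(v-3))(6-v)_+^3.$$
Thus $\psi'=1$ on $[0,4]$, $\psi'\ge1$ on $[4,5]$, and $\psi'(v)=(6-v)_+^3$ for $v\ge5$. For a large absolute constant $A$, chosen after all the constants above, let
$$\ell(w,z)=A\psi(V)+\chi(V)\,h(x(w),z)-\tfrac12\chi(V-2)\|w\|^2\tag{6}$$
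on $\Omega$, and let $\ell=0$ elsewhere. This loss satisfies Assumption 1.

Fix $P$, and write $F=F_P$, $H=\mathbb E_Ph(\cdot,z)$ and $\Lambda=(A/\tau)W+H$. On the *floor* $\{V\le1\}$,
$$F(w)=A\psi(0)+(A/\tau)\|\nu\|^2+\Lambda(x(w)).\tag{7}$$
Multiplying the gradient of (7) by $\nu^\top$ and by $J^\top$, and using (3), we get
$$(2A/\tau)\|\nu\|\le\|\nabla F\|,\qquad\|\nabla\Lambda(x(w))\|\le C\|\nabla F\|\qquad\text{on the floor}.\tag{8}$$

If $V(w)\ge1$, then $F(w)\ge A\psi(0)+A-B$. Taking $A\ge2B+1$ gives
$$V(w)\ge1\ \Longrightarrow\ F(w)\ge F(0)+1.\tag{9}$$

Define $\hat x(w)=x(w)$ on the floor and $\hat x(w)=0$ elsewhere. This map does not depend on the data. By (7) and (9), $F(w)\ge A\psi(0)+H(\hat x(w))$ everywhere. Comparing with the point $\Theta(x^\circ)$ yields
$$F(w)-F^*\ge H(\hat x(w))-H(x^\circ)\qquad\text{whenever }W(x^\circ)=0.\tag{10}$$

## C. A Correlation Bound

Split $\mathbb R^{ks}$ into $k$ blocks of size $s$. Let $\mathcal B$ be the product of the $k$ unit balls. Let $\mathcal Z_0$ consist of $0$ and all vectors supported on one block with entries $\pm s^{-1/2}$ there. The next lemma is a blockwise form of the standard fingerprinting argument.

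**Lemma 4.** Let $s\ge108^2$, $0<\epsilon\le1$ and $\delta\le\epsilon/\sqrt s$. In each setting below there are $k'\le k$, $\kappa\in(0,1/k']$, and a random instance over $\mathcal Z_0$ with the following properties. Its mean record is $\kappa\theta$, where $\theta$ is supported on the first $k'$ blocks and $\|\theta\|_\infty\le s^{-1/2}$. For every algorithm of the stated type with output $\hat y\in\mathcal B$,
$$\mathbb E\|\theta\|^2\ge k'/3,\qquad\mathbb E\langle\hat y,\theta\rangle\le k'/12.$$

1. The instance is a dataset of size $n$, the algorithm is $(\epsilon,\delta)$-DP, and $k'\kappa\ge c\min\{1,k\sqrt s/(n\epsilon)\}$.
2. The instance is a distribution, the algorithm is $(\epsilon,\delta)$-DP on $n$ samples, and $k'\kappa\ge c\min\{1,k\sqrt s/(n\epsilon)\}$.
3. The instance is a distribution, the algorithm is arbitrary on $n$ samples, and $k'\kappa\ge c\min\{1,\sqrt{k/n}\}$.

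*Proof.* **One block.** Fix a block $j$. Draw $\xi$ uniformly from $[-1,1]^s$. Given $\xi$, draw $Z_1,\dots,Z_m\in\{\pm1\}^s$ independently, with independent coordinates and mean $\xi$. The records in this block are $Z_i/\sqrt s$, and all other records are independent of $(\xi,Z_1,\dots,Z_m)$. Put $T_i=\langle\hat y_j,Z_i-\xi\rangle$.

For a coordinate $l$, let $g(\xi_l)=\mathbb E[\hat y_{jl}\mid\xi_l]$. Differentiating the likelihood gives
$$(1-\xi_l^2)g'(\xi_l)=\mathbb E\Big[\hat y_{jl}\sum_i(Z_{il}-\xi_l)\,\Big|\,\xi_l\Big].$$
Integrating by parts and summing over $l$ gives $\sum_i\mathbb ET_i=2\,\mathbb E\langle\hat y_j,\xi\rangle$.

Define $T_i'$ like $T_i$, but run the algorithm with $Z_i$ replaced by a conditionally independent copy. Then $\mathbb ET_i'=0$ and $\mathbb ET_i'^2\le1$. Both variables are bounded by $2\sqrt s$ in absolute value. Applying DP to their positive and negative parts,
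$$\mathbb ET_i\le\sinh(\epsilon)\,\mathbb E|T_i'|+4\delta\sqrt s\le6\epsilon.$$
Consequently, with $\bar Z=\frac1m\sum_iZ_i$ when $m\ge1$,
$$\mathbb E\langle\hat y_j,\xi\rangle\le3m\epsilon,\qquad\mathbb E\langle\hat y_j,\bar Z\rangle\le(3m+6)\epsilon\le9m\epsilon.\tag{11}$$
Also $\mathbb E\|\bar Z\|^2\ge\mathbb E\|\xi\|^2=s/3$.

**Setting 1.** Let $k'=\min\{k,n\}$ and $m=\min\{\lfloor n/k'\rfloor,\lfloor\sqrt s/(108\epsilon)\rfloor\}\ge1$. Fill the first $k'$ blocks independently as above, and pad with zero records. Take $\kappa=m/n$ and $\theta_j=\bar Z/\sqrt s$. The claim follows from (11).

**Setting 2.** Let $k'=k$ and $\kappa=\min\{1/k,\sqrt s/(36n\epsilon)\}$. Draw an independent $\xi$ for each block. A record falls in each block with probability $\kappa$, is then generated as above, and is zero otherwise. Thus $\theta_j=\xi/\sqrt s$. Conditioning on which block each record falls in, (11) gives $\mathbb E\langle\hat y_j,\theta_j\rangle\le3n\kappa\epsilon/\sqrt s\le1/12$.

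**Setting 3.** Let $k'=k$, $b=\frac1{15}\min\{1,\sqrt{k/n}\}$ and $\kappa=b/k$. Let $\theta_j=\pm s^{-1/2}(1,\dots,1)$, with independent uniform signs. A record picks a uniform block $j$. It equals $\theta_j$ there with probability $(1+b)/2$, and $-\theta_j$ otherwise.

Flipping one sign changes the law of the sample by at most $3nb^2/k$ in Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance is at most $1/12$. This distance bounds $\mathbb E\langle\hat y_j,\theta_j\rangle$. ∎

## D. Proof of Theorem 1

**Construction.** Let $k=\lfloor\mu^2\rfloor$ and $s=\lfloor d/(C_1k\log(2k))\rfloor$, with $C_1$ large. The hypothesis on $\mu$ ensures $108^2\le s\le d/\mu^2$. Take $\mathbb X=\mathbb R^{ks}$.

A record is a pair $(\omega,z)$, where $z\in\mathcal Z_0$, $\omega\in(0,1]^k$ and $\sum_j\omega_j\le2$. Set
$$W(x)=\sum_{j=1}^k(\|x_j\|^2-1)_+^4,\qquad h(x,(\omega,z))=\tfrac12\sum_{j=1}^k\omega_j\|x_j\|^2-\langle z,x\rangle.$$
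On $X$ we have $\|x_j\|^2\le2$ and $\|\nabla W\|^2\le128\,W$. The higher derivatives are block diagonal. Hence $W$ and $h$ have the bounds required in Section B.

The set $U$ lies in the ball of radius $R=3\sqrt k$, which is covered by $(2R+1)^{ks}$ unit balls. So Lemma 2 supplies $\Theta$, and (6) defines the loss.

The wall $W$ is convex. For every $P$, both $H$ and $\Lambda$ are strongly convex. In particular, on $X$,
$$\langle\nabla W(x),x\rangle\ge W(x),\qquad\langle\nabla H(x),x\rangle\ge H(x)-H(0)\ge-2B.\tag{12}$$
We examine four regions, writing $x=x(w)$.

**The floor, $V\le1$.** The function $F$ is coercive. By (9), a global minimizer $w^*$ lies in $\{V<1\}$. By (8), every critical point on the floor has $\nu=0$ and $\nabla\Lambda(x)=0$. So there is exactly one, namely $w^*=\Theta(x^*)$ with $x^*=\arg\min\Lambda$.

By (7) and strong convexity, $F-F^*$ is at least a positive multiple of $\|\nu\|^2+\|x-x^*\|^2$ near $w^*$. It is therefore at least a positive multiple of $\|w-w^*\|^2$, so $\nabla^2F(w^*)\succ0$. Finally, (7), (8) and convexity give
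$$F(w)-F^*\le(A/\tau)\|\nu\|^2+2R\|\nabla\Lambda(x)\|\le CR\|\nabla F\|.$$

**The inner wall, $1\le V\le2$.** Here
$$\nabla F=\big(A+\chi'(V)H(x)\big)\nabla V+\chi(V)Q^\top\nabla H(x).$$
The first coefficient is at least $A/2$ for large $A$. Let $v=\nu+J(QJ)^{-1}x$. By (3), $Qv=x$, $\langle\nu,v\rangle=\|\nu\|^2$ and $\|v\|\le CR$.

By (4) and (12), $\langle\nabla V,v\rangle\ge V\ge1$. Hence $\langle\nabla F,v\rangle\ge A/2-2B\ge1$ for large $A$, and $\|\nabla F\|\ge c/R$.

**The outer wall, $2\le V\le6$.** Here $\nabla F=a\nabla V+bw$, where
$$a=A\psi'(V)-\tfrac12\chi'(V-2)\|w\|^2\ge0,\qquad b=1-\chi(V-2)\ge0.$$
We have $a\ge A$ for $V\le5$ and $b=1$ for $V\ge4$, so $a+b\ge1$.

Put $v_1=(a/\tau)\nabla W(x)$ and $v_2=bJ^\top\Theta(x)$. By (3) and (4),
$$J^\top\nabla F=(QJ)^\top v_1+v_2.$$
Now we use the spiral property. The vector $J^\top\Theta$ is the gradient of $\frac12\|\Theta\|^2$. By Lemma 2(c), it is a nonnegative multiple of $x$ with norm at least $\|\Theta(x)\|/(8R)$.

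So (12) gives $\langle v_1,v_2\rangle\ge0$, and thus $\|v_1+v_2\|\ge\max\{\|v_1\|,\|v_2\|\}$. Since $\|QJ-I\|\le1/4$,
$$K\|\nabla F\|\ge\tfrac34\max\{\|v_1\|,\|v_2\|\}.$$
Using (12) once more,
$$(a/\tau)W(x)\le\langle v_1,x\rangle\le CR\|\nabla F\|,\qquad b\|\Theta(x)\|\le CR\|\nabla F\|.\tag{13}$$

In the normal direction, $\langle\nabla F,\nu\rangle=(2a/\tau+b)\|\nu\|^2+b\langle\Theta(x),\nu\rangle$. Therefore
$$(2a/\tau+b)\|\nu\|\le\|\nabla F\|+b\|\Theta(x)\|\le CR\|\nabla F\|.\tag{14}$$
Adding (13) and (14), and using $\|\nu\|\le1$, gives $aV+b\|w\|\le CR\|\nabla F\|$. By (5) and $a+b\ge1$, we conclude that $\|\nabla F\|\ge c/R$.

**The exterior, $V>6$.** Here $\nabla F=w$, whose norm is at least $c_0$ by (5).

Thus $w^*$ is the only critical point. Since $F-F^*\le C$ on the unit ball and $R\le3\mu$, the first inequality in (1) follows.

The maximum in (1) equals $\langle\nabla F,w\rangle+\|\nabla F\|$. For $\|w\|\le1/2$ this is at least $\|\nabla F\|/2$. For $\|w\|>1/2$ it is at least $\|\nabla F\|$, because $\nabla F=w$. This proves Part 1.

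**The lower bounds.** Since $s\le d/\mu^2$, we have $\delta\le\epsilon/\sqrt s$. Take an instance from Lemma 4. Give every record the weights $\omega_j=\kappa$ for $j\le k'$ and $\omega_j=1/k$ for $j>k'$. Then $H$ is minimized at $\theta$, and $W(\theta)=0$.

Given the algorithm's output $w$, let $\hat y$ be the projection of $\hat x(w)$ onto $\mathcal B$. This post-processing preserves privacy. By (10),
$$F(w)-F^*\ge\frac\kappa2\sum_{j\le k'}\|\hat y_j-\theta_j\|^2\ge\frac\kappa2\big(\|\theta\|^2-2\langle\hat y,\theta\rangle\big).$$
By Lemma 4, the expectation is at least $k'\kappa/12$. We have $k\ge\mu^2/2$ and $k\sqrt s\ge c\mu\sqrt{d/\log(2\mu)}$. Setting 1 gives the empirical bound. The larger of the bounds from Settings 2 and 3 gives the population bound. ∎

## E. Proof of Theorem 2

**Construction.** Let $s=108^2$, $k=\lfloor cd\rfloor$ and $p=ks$, and let $\mathbb X$ be the torus. Records lie in $\mathcal Z_0$. Set
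$$S(x)=\sum_{l=1}^p\sin^2x_l,\qquad W=(4S-9)_+^4,\qquad h(x,z)=-\sum_{l=1}^pz_l\cos x_l.$$
Then $X=\{S\le5/2\}$. Writing $q_l=\sin^2x_l$, we have $\|\nabla S\|^2=4\sum_lq_l(1-q_l)\le10$ on $X$. The higher derivatives of $S$ are diagonal and bounded. Hence $W$ and $h$ have the bounds required in Section B.

If $9/4\le S\le5/2$, then
$$\|\nabla S\|^2\ge2\sum_l\min\{q_l,1-q_l\}\ge2\,\mathrm{dist}(S,\mathbb Z)\ge1/2.$$
It follows that
$$\|\nabla W\|\ge cW^{3/4}\qquad\text{on }X.\tag{15}$$

Define $y(x)=(\cos x_l-1,\sin x_l)_{l\le p}\in\mathbb R^{2p}$. All derivatives of this map are bounded by $1$, and it shrinks distances by a factor of at most $\pi/2$. Every point of $U$ is within distance $\frac\pi2\sqrt{5/2}+1<4$ of $\{0,\pi\}^p$.

So $y(U)$ lies in a union $Y$ of $2^p$ open balls of radius $4$, which is covered by $2^p9^{2p}$ unit balls. Apply Lemma 2 to $Y$ with $R=2\sqrt p+4$, and compose with $y$. This supplies $\Theta$ in dimension $Cp\le d$, and (6) defines the loss.

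Let $a=\mathbb E_Pz$. Then $H(x)=-\sum_la_l\cos x_l$ has minimum $-\|a\|_1$. The minimum is attained at a point of $\{0,\pi\}^p$, where $W=0$. By (7) and (9), $F^*=A\psi(0)-\|a\|_1$.

**No nearly stationary point lies off the floor.** On $\{1\le V\le6\}$, either $\|\nu\|^2\ge\tau/2$ or $W\ge\tau/2$. By (3), (4) and (15), we have $c_1\le\|\nabla V\|\le C_2$ there, with constants independent of $A$.

If $1\le V\le5$, then $\psi'\ge1$. The other terms of $F$ have gradients bounded independently of $A$. So $\|\nabla F\|\ge Ac_1-C\ge1$ for large $A$.

If $5\le V\le6$, then $\nabla F=g\nabla V+w$ with $g=A(6-V)^3$. There are three cases.

- If $g\le c_0/(2C_2)$, then $\|\nabla F\|\ge c_0/2$ by (5).
- If $g\ge2/c_1$, then $\|\nabla F\|\ge1$.
- Otherwise $g$ lies between two positive constants independent of $A$, and
$$\nabla^2F=-3A^{1/3}g^{2/3}\,\nabla V\nabla V^\top+g\nabla^2V+I.$$
For large $A$, this matrix has an eigenvalue at most $-1$.

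If $V>6$, then $\|\nabla F\|=\|w\|\ge c_0$.

Now fix $A$. We have shown that for some absolute $t_0\in(0,1)$, every $t$-stationary point with $t\le t_0$ lies in $\{V<1\}$.

**Nearly stationary points on the floor.** Let $w$ be such a point, and let $x=x(w)$. By (8), $\|w-\Theta(x)\|\le t$. The second and third derivatives of $F$ are bounded, so $\Theta(x)$ is $Ct$-stationary. Near $x$ we have $F\circ\Theta=A\psi(0)+\Lambda$. By the chain rule, $x$ is $Ct$-stationary for $\Lambda$.

Write $\Lambda=f(S)+H$, where $f(S)=(A/\tau)(4S-9)_+^4$. Put $b=f'(S(x))\ge0$ and $u_l=2b\cos x_l+a_l$. Then
$$\partial_l\Lambda=u_l\sin x_l,\qquad\nabla^2\Lambda=f''(S)\,\nabla S\nabla S^\top+\mathrm{diag}\big(u_l\cos x_l-2b\sin^2x_l\big).$$

Suppose $b>0$. Then $S>2$, so at least two coordinates satisfy $\sin^2x_l\ge1/p$. For these coordinates $|u_l|\le Ct\sqrt p$, so their entries in the diagonal term are at most $Ct\sqrt p-2b/p$. Test the Hessian on a unit vector that is supported on two of them and orthogonal to $\nabla S$. This gives $-Ct\le Ct\sqrt p-2b/p$. Hence, whether or not $b>0$,
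$$b\le Cp^{3/2}t.$$

On $X$, the value, gradient and Hessian of $f(S)$ are at most $Cb^{2/3}$ in norm. So $x$ is $\eta$-stationary for $H$, with $\eta=Cpt^{2/3}$. In particular $|a_l\sin x_l|\le\eta$ and $a_l\cos x_l\ge-\eta$ for every $l$. Therefore
$$|a_l|-a_l\cos x_l\le|a_l\sin x_l|+|a_l\cos x_l|-a_l\cos x_l\le3\eta.$$
Summing over $l$ and using (7),
$$F(w)-F^*\le Ct^2+C\eta+3p\eta\le Cd^2t^{2/3}.$$

If $t_0<t\le1$, a $t$-stationary point lies in the unit ball, where $F-F^*\le C$. So (2) holds in that case too. This proves Part 1.

**The lower bounds.** We have $\delta\le\epsilon/108=\epsilon/\sqrt s$. Take an instance from Lemma 4, so that $a=\kappa\theta$. Given the output $w$, set $\hat y_l=s^{-1/2}\cos\hat x_l(w)$. Then $\hat y\in\mathcal B$. By (10) and $\|\theta\|_\infty\le s^{-1/2}$,
$$F(w)-F^*\ge\kappa\big(\|\theta\|_1-\sqrt s\,\langle\hat y,\theta\rangle\big)\ge\kappa\sqrt s\,\big(\|\theta\|^2-\langle\hat y,\theta\rangle\big).$$
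The expectation is at least $k'\kappa/4$. Since $k\ge cd$, Setting 1 gives the empirical bound, and Settings 2 and 3 give the population bound. ∎
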